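# A Kipnis–Varadhan theorem and a bootstrap without regeneration for null recurrent reversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov chain that is reversible, conservative and ergodic with respect to a σ-finite measure $\pi$, with initial law absolutely continuous with respect to $\pi$. We prove that every square-integrable function of finite asymptotic variance satisfies a functional Central Limit Theorem. The normalization is the square root of the number of visits to a set of finite positive measure. No atom, Harris recurrence or tail condition on the return times is assumed. For an integral whose centred integrand has finite positive asymptotic variance, we deduce that resampling batches of excursions is an almost surely valid bootstrap. An example shows that reversibility cannot be weakened to the sector condition, even for bounded martingale differences.

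---

Efron's bootstrap [14] was extended to Markov chains by cutting the trajectory at its visits to an atom and resampling the resulting independent blocks [2, 12]. Bertail and Clémençon [4] improved the accuracy of this method and, through Nummelin splitting, applied it to positive Harris chains without an atom. Recent developments include [7, 11].

In the null recurrent case, Fernández [15] proved that two regenerative bootstraps are valid if the statistic is normalized by the random number $T(n)$ of blocks. His chains have a known atom, whose return time has a regularly varying tail of index $-\beta$, with $0<\beta<1$. He leaves non-atomic chains open and proposes to approach them by splitting.

Behind this lies a more basic question: when does the random normalization give a normal limit at all? The ratio of $T(n)$ to a deterministic sequence typically converges only in distribution, so Anscombe's theorem does not apply. Starting with Dobrushin [13], limit theorems for centred functionals have been obtained in two main ways. The first uses regeneration together with regular variation [3, 10, 19, 20]. It rests on the independence of a Brownian motion and a subordinator that are Lévy processes in a common filtration [21]. The second uses Fourier analysis, for random walks [6] and for $\mathbb Z^d$-extensions under spectral hypotheses [26].

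When $\pi$ is finite, reversible chains need none of this structure. Kipnis and Varadhan [22] showed that ergodicity and finite asymptotic variance suffice. Our main result, Theorem 1.1, is that the same holds for recurrent reversible chains with infinite $\pi$: for $f\in L^2(\pi)$ and any initial law absolutely continuous with respect to $\pi$,

$$
\sigma^2(f)<\infty\quad\Longrightarrow\quad \frac{1}{\sqrt{T(n)}}\sum_{t=0}^nf(X_t)\xrightarrow{d}\mathbf N(0,\sigma^2(f)).
$$

Here $T(n)$ counts the returns to a set $A$, and $\pi$ is scaled so that $\pi(A)=1$. The statistic is also asymptotically independent of $T(n)$. The chain may admit no splitting, and nothing is assumed about the growth or the limit law of $T(n)$. To our knowledge, no theorem of this generality was available for infinite invariant measures. Theorem 2.1 turns it into a bootstrap that requires no estimate of the transition kernel.

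The result is not a formal consequence of the finite measure theory. In that theory, ergodic square-integrable martingale differences always satisfy the Central Limit Theorem [5], and the sector condition is the usual substitute for reversibility [28]. Theorem 1.2 shows that in infinite measure these two properties together are insufficient, even when the block sums are independent signs.

Section 1 presents the setting and the limit theorems. Section 2 describes the bootstrap, Section 3 gives examples without regeneration, and Section 4 discusses the scope of the results. All proofs are in Section 5.

## 1. Recurrent reversible Markov chains

### 1.1. Notation and definitions

Let $\mathbf X=(X_t)_{t\ge0}$ be a Markov chain on a countably generated space $(E,\mathcal E)$, with kernel $P$ and a nonzero σ-finite invariant measure $\pi$. For a measure $\lambda$ we write $\mathbb P_\lambda=\int\mathbb P_x\,\lambda(dx)$. Thus $\mathbb P_\pi$ is a possibly infinite measure, preserved by the shift $\Theta$.

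We call the chain *recurrent* if

$$
\pi(D)>0\ \Longrightarrow\ \mathbb P_x(X_t\in D\text{ infinitely often})=1\quad\text{for $\pi$-almost every }x. \tag{1.1}
$$

Equivalently, $\Theta$ is conservative and ergodic for $\mathbb P_\pi$. The exceptional set may depend on $D$. *Harris recurrence* is the much stronger requirement that (1.1) hold for every $x$.

The chain is *reversible* if $\pi(dx)P(x,dy)$ is symmetric. Then $P$ is a self-adjoint contraction of $L^2(\pi)$. If $\mu_f$ is the spectral measure of $f\in L^2(\pi)$ and $S_n(f)=\sum_{t=0}^nf(X_t)$, the *asymptotic variance* of $f$ is

$$
\sigma^2(f)=\lim_{n\to\infty}\frac1n\mathbb E_\pi S_n(f)^2=\int_{[-1,1]}\frac{1+s}{1-s}\,\mu_f(ds)\in[0,\infty].
$$

Ratios with a zero denominator are set to zero. The letter $C$ denotes constants that may change from line to line.

### 1.2. Block decomposition

Assume (1.1). Fix a set $A$ of finite positive measure and scale $\pi$ so that $\pi(A)=1$. We write $\mathbb P$ and $\mathbb E$ for the chain started from the restriction of $\pi$ to $A$.

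Let $0\le\tau_0<\tau_1<\cdots$ be the times of the visits to $A$. Define

$$
Y_j=X_{\tau_j},\qquad \mathcal B_j=(X_{\tau_{j-1}},\dots,X_{\tau_j}),\qquad f(\mathcal B_j)=\sum_{t=\tau_{j-1}+1}^{\tau_j}f(X_t).
$$

Put $V(n)=\sum_{t<n}\mathbb 1_A(X_t)$. The number of complete blocks at time $n$ is $T(n)=\max(V(n+1)-1,0)$.

The blocks are in general dependent. By the theory of induced transformations [1, Section 1.5], they form a stationary ergodic sequence under $\mathbb P$, and

$$
\mathbb E\sum_{t=0}^{\tau_1-1}g(X_t)=\mathbb E\,g(\mathcal B_1)=\pi(g)\qquad(g\ge0). \tag{1.2}
$$

If $\lambda\ll\pi$, the law of $Y_0$ under $\mathbb P_\lambda$ is absolutely continuous with respect to $\pi$. Almost sure statements about the blocks therefore pass from $\mathbb P$ to $\mathbb P_\lambda$.

Let $\check{\mathcal B}$ be the block $\mathcal B$ read backwards. For a reversible chain, splitting according to the value of $\tau_k$ shows that, under $\mathbb P$,

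$$
(\mathcal B_1,\dots,\mathcal B_k)\overset d=(\check{\mathcal B}_k,\dots,\check{\mathcal B}_1). \tag{1.3}
$$

For a real function $\zeta$ of a block, put $\check\zeta(\mathcal B)=\zeta(\check{\mathcal B})$ and $\|\zeta\|^2=\mathbb E\zeta(\mathcal B_1)^2$. We call $\zeta$ *symmetric* if $\check\zeta=\zeta$. We write $\zeta\in\mathcal M$ if $\|\zeta\|<\infty$ and $\mathbb E[\zeta(\mathcal B_1)\mid Y_0]=0$. In that case the $\zeta(\mathcal B_j)$ are martingale differences for $\mathcal F_j=\sigma(X_0,\dots,X_{\tau_j})$.

Let $W_k^\zeta\in C[0,1]$ be the piecewise linear process with

$$
W_k^\zeta(j/k)=k^{-1/2}\sum_{i\le j}\zeta(\mathcal B_i),\qquad 0\le j\le k,
$$

and let $W^\zeta_0=0$. The first lemma controls this process at the random index $T(n)$, whatever its size.

**Lemma 1.1.** *Let $\mathbf X$ be recurrent and let $\zeta\in\mathcal M$.*

*(a) For all $n$ and $x>0$, $\ \mathbb P(\|W^\zeta_{T(n)}\|_\infty>x)\le64\|\zeta\|^2/x^2$.*

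*(b) If $\zeta$ is bounded, the sequence $W^\zeta_{T(n)}$ is tight in $C[0,1]$ under $\mathbb P$.*

*(c) If $\mathbf X$ is reversible, then (a) also holds for $\check\zeta$, and*

$$
\mathbb E\log\frac{1+T(n')}{1+T(n)}\le C\,\frac{n'-n}{n}\qquad(n'\ge n\ge1). \tag{1.4}
$$

### 1.3. Properties of linear functionals

The next lemma takes the place of regeneration. It says that a martingale built from a symmetric function is nearly independent of the number of blocks completed before a geometric time.

**Lemma 1.2 (Decoupling).** *Let $\mathbf X$ be recurrent and reversible. Let $\eta$ be symmetric with $|\eta|\le1$, and put $d(\mathcal B_j)=\eta(\mathcal B_j)-\mathbb E[\eta(\mathcal B_j)\mid Y_{j-1}]$. Let $N$ be independent of $\mathbf X$, with $\mathbb P(N\ge t)=z^t$ for $t=0,1,\dots$, where $0<z<1$. Let $k\ge2$ be even, and let $\varepsilon_1,\dots,\varepsilon_k$ be real numbers with $\varepsilon_{2j-1}=\varepsilon_{2j}$ and $|\varepsilon_j|\le a/\sqrt k$. Then, for every $l\ge k$,*

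$$
\left|\mathbb E\left[\Big(\prod_{j=1}^k\big(1+\mathrm i\varepsilon_jd(\mathcal B_j)\big)-1\Big)\mathbb 1\{T(N)\ge l\}\right]\right|\le\frac{C(a)}{\sqrt k},
$$

*where $C(a)$ depends only on $a$.*

The bound is summable over the possible scales of $T(N)$. This is why no information on the return times is needed.

Let $B$ be a standard Brownian motion on $[0,1]$, and let $\mathcal L$ be the class of 1-Lipschitz functions $\chi:\mathbb R\to[-1,1]$.

**Theorem 1.1 (Central Limit Theorem).** *Let $\mathbf X$ be recurrent and reversible, and let $f\in L^2(\pi)$ satisfy $\sigma^2=\sigma^2(f)<\infty$. For every initial law $\lambda\ll\pi$,*

$$
W^f_{T(n)}\xrightarrow{d}\sigma B\ \text{ in }C[0,1],\qquad \frac{S_n(f)}{\sqrt{T(n)}}\xrightarrow{d}\mathbf N(0,\sigma^2).
$$

*Moreover, for every bounded Lipschitz function $H$ on $C[0,1]$,*

$$
\sup_{\chi\in\mathcal L}\Big|\mathbb E_\lambda\Big[\big(H(W^f_{T(n)})-\mathbb EH(\sigma B)\big)\,\chi\big(\log(1+T(n))\big)\Big]\Big|\longrightarrow0. \tag{1.5}
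$$

*If the chain is also Harris recurrent, these statements hold for every initial law.*

**Corollary 1.1.** *Under the hypotheses of Theorem 1.1:*

*(a) If $0\le g\in L^1(\pi)$ and $\pi(g)>0$, then $S_n(f)/\sqrt{S_n(g)}\xrightarrow d\mathbf N(0,\sigma^2/\pi(g))$.*

*(b) If $T(n)/u(n)\xrightarrow d\Lambda$ for a deterministic sequence $u(n)$, with $0<\Lambda<\infty$ almost surely, then $S_n(f)/\sqrt{u(n)}\xrightarrow d\sigma\sqrt\Lambda\,Z$, where $Z$ is standard normal and independent of $\Lambda$.*

Reversibility is used for more than martingale approximation, as the following result shows.

**Theorem 1.2 (Failure without reversibility).** *There are a recurrent chain with infinite $\pi$, a set $A$ with $\pi(A)=1$, and a function $f$ with the following properties.*

1. *The sector condition holds: $\langle u,(I-P)v\rangle^2\le C\langle u,(I-P)u\rangle\langle v,(I-P)v\rangle$ for all $u,v\in L^2(\pi)$.*
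2. *$Pf=0$, $f^2=\mathbb 1_A$, and the $f(\mathcal B_j)$ are independent symmetric signs.*
3. *Under $\mathbb P$, a subsequence of $S_n(f)/\sqrt{T(n)}$ converges in distribution to a law that is not normal.*

## 2. The excursion batch bootstrap algorithm

We observe $X_0,\dots,X_n$ and wish to estimate $\theta=\pi(F)/\pi(A)=\pi(F)$, where $F\in L^1(\pi)\cap L^2(\pi)$. The estimator is

$$
G_n=\frac1{T(n)}\sum_{j=1}^{T(n)}F(\mathcal B_j).
$$

Since the blocks are dependent, we group them. This is Carlstein's non-overlapping scheme [9], with time measured in visits to $A$. Fix $\gamma\in(0,1)$.

1. Cut the trajectory at its visits to $A$ and keep the $T(n)$ complete blocks.
2. Let $b$ be the largest power of two not exceeding $T(n)^\gamma$, and let $m=\lfloor T(n)/b\rfloor$. Compute
$$
\Xi_i=\sum_{j=(i-1)b+1}^{ib}F(\mathcal B_j),\qquad \bar G_n=\frac1{mb}\sum_{i=1}^m\Xi_i,\qquad \hat\sigma_n^2=\frac1{mb}\sum_{i=1}^m(\Xi_i-b\bar G_n)^2.
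$$
3. Draw $\Xi_1^*,\dots,\Xi_m^*$ independently and uniformly from $\Xi_1,\dots,\Xi_m$.
4. Compute $G_n^*=(mb)^{-1}\sum_i\Xi_i^*$ and $L_n^*=\sqrt{mb}\,(G_n^*-\bar G_n)/\hat\sigma_n$.

Write $\mathbb P^*$ for the conditional probability given the data, and put $L_n=\sqrt{T(n)}\,(G_n-\theta)/\hat\sigma_n$.

**Theorem 2.1 (Validity of the bootstrap).** *Let $\mathbf X$ be recurrent and reversible, with initial law $\lambda\ll\pi$. Suppose that $f=F-\theta\mathbb 1_A$ satisfies $0<\sigma^2(f)<\infty$. Then $\hat\sigma_n^2\to\sigma^2(f)$ almost surely, $L_n\xrightarrow d\mathbf N(0,1)$, and*

$$
\sup_{x\in\mathbb R}\big|\mathbb P^*(L_n^*\le x)-\mathbb P_\lambda(L_n\le x)\big|\longrightarrow0\quad\text{almost surely.}
$$

**Remark 2.1.** The algorithm is the same for positive and null recurrent chains. When $\pi$ is finite and $A=E$, $\hat\sigma^2_n$ is the usual batch means estimator. Its strong consistency under geometric ergodicity and additional moment conditions is studied in [16].

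## 3. Examples

### 3.1. Random walks with singular steps

Consider a symmetric, topologically recurrent random walk on $\mathbb R$ or $\mathbb R^2$ whose steps generate a dense subgroup. It is reversible and conservative for Lebesgue measure, and ergodic by the Choquet–Deny theorem. If $\varphi$ is the Fourier transform of the step law, Theorem 1.1 applies to every $f\in L^2$ with

$$
\int\frac{|\hat f(t)|^2}{1-\varphi(t)}\,dt<\infty .
$$

The steps need not belong to any domain of attraction.

For instance, take steps uniform on $\{\pm1,\pm\sqrt2\}$. Each trajectory stays in a countable coset, so the chain is not irreducible and cannot be split. Let $f$ have compact support, bounded variation and integral zero, so that $|\hat f(t)|\le C\min(|t|,1/|t|)$.

Write $\langle\!\langle t\rangle\!\rangle$ for the distance from $t$ to $\mathbb Z$. After rescaling frequencies, $1-\varphi(q+s)\ge c\,(s^2+\langle\!\langle q\sqrt2\rangle\!\rangle^2)$ for $q\in\mathbb Z$ and $|s|\le1/2$. The integral is then at most $C+C\sum_{q\ge1}q^{-2}\langle\!\langle q\sqrt2\rangle\!\rangle^{-1}$. This is finite because $\sum_{q\le Q}\langle\!\langle q\sqrt2\rangle\!\rangle^{-1}=O(Q\log Q)$.

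### 3.2. Random walk on dynamical percolation

In this model [27], each edge of $\mathbb Z^d$ is refreshed at a constant rate, becoming open with probability $p\in(0,1)$. A particle attempts nearest-neighbour jumps at rate one and can cross only open edges. Take $d\le2$, and let $X_t$ be the pair (position, environment) at integer times.

The chain is reversible for the product $\pi$ of counting measure and Bernoulli measure. Its transition laws are singular with respect to $\pi$, so it is not Harris recurrent.

Let $\mathcal D$ be the Dirichlet form in continuous time. The Efron–Stein inequality bounds the variance of $u(x,\cdot)$ by $C\mathcal D(u)$. The jump part of $\mathcal D$ then compares the means at neighbouring sites. Hence, for every finite box $K$,

$$
\inf_c\int_{\{x\in K\}}(u-c)^2\,d\pi\le C_K\mathcal D(u). \tag{3.1}
$$

On functions of the position alone, $\mathcal D$ is $p$ times the form of the simple random walk. So there are $u_k\to1$ with $\mathcal D(u_k)\to0$, which is the criterion for recurrence of a Dirichlet form [18, Theorem 1.6.3]. For an invariant set $D$, applying (3.1) to $\mathbb 1_Du_k$ shows that $D$ is trivial. The sampled chain has a smaller form and the same invariant sets, so it satisfies (1.1).

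Finally, let $f\in L^2(\pi)$ vanish when the particle is outside a box, with $\pi(f)=0$. By (3.1), $\langle f,u\rangle^2\le C\mathcal D(u)$, which gives $\sigma^2(f)<\infty$. Theorem 1.1 applies to every such $f$, even if it depends on the whole environment.

## 4. Conclusions and perspectives

For recurrent reversible chains, the variance condition of Kipnis and Varadhan justifies normal and bootstrap inference for invariant integrals, whether or not the invariant measure is finite. Our results are of first order. They do not contain those of [15] for non-reversible atomic chains. Theorem 1.2 shows that non-reversible chains need some further structure, and we do not determine the weakest such structure.

## 5. Proofs

### 5.1. Proof of Lemma 1.1

We use a counting argument in the spirit of Kac's formula. By shift invariance, every $Z\ge0$ satisfies

$$
\mathbb EZ=\frac1n\,\mathbb E_\pi\sum_{t<n}\mathbb 1_A(X_t)\,Z\circ\Theta^t. \tag{5.1}
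$$

If $t$ is the $i$-th visit to $A$ counted backwards from time $n-1$, then $V(n)\circ\Theta^t\ge i$.

Suppose that the variables $\Gamma_n\ge0$ satisfy $\Gamma_n\circ\Theta^t\le\Gamma_{2n}$ for $t<n$. Take $Z=\mathbb 1\{\Gamma_n>KV(n)\}$. The $i$-th visit contributes to (5.1) only if $Ki<\Gamma_{2n}$, so

$$
\mathbb P\big(\Gamma_n>KV(n)\big)\le\frac{\mathbb E_\pi\Gamma_{2n}}{nK}. \tag{5.2}
$$

*(a)* Let $M_j=\sum_{i\le j}\zeta(\mathcal B_i)$ and $\Gamma_n=\max_{0\le i<j<V(n)}|M_j-M_i|^2$, with $\max\emptyset=0$. The variable $V(n)=\min\{j:\tau_j\ge n\}$ is a bounded stopping time for $(\mathcal F_j)$. Apply Doob's inequality under $\mathbb P_x$ and integrate in $x$:

$$
\mathbb E_\pi\Gamma_n\le16\,\mathbb E_\pi\sum_{j\le V(n)}\zeta(\mathcal B_j)^2=16\sum_{t<n}\mathbb E_\pi\big[\mathbb 1_A(X_t)\,\mathbb E_{X_t}\zeta(\mathcal B_1)^2\big]=16n\|\zeta\|^2.
$$

If $\|W^\zeta_{T(n)}\|_\infty>x$, then $\Gamma_{n+1}>x^2V(n+1)/2$. Now apply (5.2).

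*(b)* Let $h_k=\max_{0\le i<j\le k}|M_j-M_i|/(j-i)^{1/8}$. Write $M(I)$ for the increment of $M$ over an integer interval $I$. Every such interval is a disjoint union of dyadic intervals, at most two of each length. So, for a bounded stopping time $\nu$,

$$
h_\nu^4\le C\sum_{r\ge0}2^{-r/2}\sum_{I\text{ dyadic},\,|I|=2^r}M\big(I\cap(0,\nu]\big)^4.
$$

Since $\zeta$ is bounded, Burkholder's inequality gives $\mathbb E_xM(I\cap(0,\nu])^4\le C\,\mathbb E_x|I\cap(0,\nu]|^2$. Therefore

$$
\mathbb E_xh_\nu^4\le C\,\mathbb E_x\sum_r2^{-r/2}\nu\min(\nu,2^r)\le C\,\mathbb E_x\nu^{3/2}.
$$

As in Lenglart's inequality [23], we apply this to $\nu\wedge\lfloor y\rfloor$ and obtain

$$
\mathbb P_x(h_\nu^{8/3}>y)\le\mathbb P_x(\nu>y)+Cy^{-3/2}\,\mathbb E_x(\nu\wedge y)^{3/2}.
$$

Integration over $y>0$ gives $\mathbb E_xh_\nu^{8/3}\le C\,\mathbb E_x\nu$. Taking $\nu=V(n)$, we see that $\Gamma_n=h^{8/3}_{(V(n)-1)_+}$ satisfies $\mathbb E_\pi\Gamma_n\le Cn$.

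By (5.2), $h_{T(n)}T(n)^{-3/8}$ is bounded in probability. Up to a constant, it bounds the $1/8$-Hölder seminorm of $W^\zeta_{T(n)}$. This proves tightness.

*(c)* Under $\mathbb P_\pi$, the law of $(X_0,\dots,X_{n-1})$ is invariant under reversal. So $\mathbb E_\pi\Gamma_n$ in (a) is the same for $\check\zeta$ as for $\zeta$, which gives the first claim.

For the second, (5.1) and the inequality $\sum_{i\le v}\log(v/i)\le v$ yield

$$
\mathbb E\log\frac{V(2n)}{V(n)}\le\frac1n\,\mathbb E_\pi\sum_{i=1}^{V(3n)}\log\frac{V(3n)}i\le3. \tag{5.3}
$$

Let $\delta_t=\mathbb E\log(V(t+1)/V(t))\ge0$ for $t\ge1$. For $p>0$, let $Q_p=e^{-p\mathbb 1_A/2}Pe^{-p\mathbb 1_A/2}$, a self-adjoint contraction of $L^2(\pi)$. Then

$$
\mathbb E\big[e^{-pV(t)}-e^{-pV(t+1)}\big]=(1-e^{-p})\,\mathbb E\big[e^{-pV(t)}\mathbb 1_A(X_t)\big]=(1-e^{-p})\langle\mathbb 1_A,Q_p^t\mathbb 1_A\rangle .
$$

For $t\ge2s$ we have $\langle\mathbb 1_A,Q_p^t\mathbb 1_A\rangle\le\|Q_p^s\mathbb 1_A\|_2^2=\langle\mathbb 1_A,Q_p^{2s}\mathbb 1_A\rangle$. Integrating against $dp/p$ and using Frullani's formula, we get $\delta_t\le\delta_{2s}$ whenever $t\ge2s\ge2$.

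By (5.3), $\sum_{n\le t<2n}\delta_t\le3$, and this range contains at least $\lfloor n/2\rfloor$ even integers. Hence $\delta_t\le3/\lfloor n/2\rfloor$ for $t\ge2n\ge4$, and so $\delta_t\le C/t$ for all $t$. Since $1+T(n)=V(n+1)$ under $\mathbb P$, summation gives (1.4). ∎

### 5.2. Proof of Lemma 1.2

Let $\iota_j=\mathbb 1\{U_j\le z^{\tau_j-\tau_{j-1}}\}$, where the $U_j$ are independent uniform variables, independent of the chain. Let $J$ be the number of ones before the first zero in $\iota_1,\iota_2,\dots$. Given the chain, both $\{J\ge l\}$ and $\{T(N)\ge l\}$ have probability $z^{\tau_l}$. We may therefore replace $T(N)$ by $J$.

Write $Y,Y',\eta,d,\iota$ for $Y_0,Y_1,\eta(\mathcal B_1),d(\mathcal B_1),\iota_1$. By (1.3) and the symmetry of $\eta$,

$$
(Y,Y',\eta,\iota)\overset d=(Y',Y,\eta,\iota). \tag{5.4}
$$

Set $\varepsilon_j=0$ for $j>k$ and $\Pi_j=\prod_{i\le j}(1+\mathrm i\varepsilon_id(\mathcal B_i))$. As $|d|\le2$, we have $|\Pi_j|\le K:=e^{2a^2}$. For $0\le j\le l$, define functions on $A$ by

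$$
u_j(x)=\mathbb P_x(J\ge l-j),\qquad w_j(Y_j)=\mathbb E\big[\Pi_j\mathbb 1\{J\ge j\}\mid Y_j\big].
$$

Then $0\le u_0\le\dots\le u_l=1$, $w_0=1$ and $|w_j|\le K$. Put

$$
\Delta_j=\iota u_{j+1}(Y')-u_j(Y),\qquad Z_j=w_j(Y)\,\iota\,(1+\mathrm i\varepsilon_{j+1}d).
$$

The Markov property and stationarity give

$$
\mathbb E[\Delta_j\mid Y]=0,\qquad w_{j+1}(Y')=\mathbb E[Z_j\mid Y'].
$$

*A telescoping sum.* The expectation in the lemma equals $\mathbb E[(w_lu_l)(Y)]-\mathbb E[(w_0u_0)(Y)]$. The increment of $\mathbb E[(w_ju_j)(Y)]$ from $j$ to $j+1$ is $\mathrm i\varepsilon_{j+1}\mathbb E[w_j(Y)\,d\,\iota u_{j+1}(Y')]$.

Because $\mathbb E[d\mid Y]=0$, we may replace $\iota u_{j+1}(Y')$ by $\Delta_j$ here. Because $\mathbb E[\Delta_j\mid Y]=0$, we may then replace $d$ by $\eta$. The expectation in the lemma is thus

$$
\mathrm i\sum_{j=0}^{k-1}\varepsilon_{j+1}\alpha_j,\qquad\alpha_j=\mathbb E[w_j(Y)\,\eta\,\Delta_j].
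$$

The $\varepsilon_j$ are equal in pairs, so it suffices to prove

$$
\sum_{j=0}^{l-2}|\alpha_j+\alpha_{j+1}|\le C(a). \tag{5.5}
$$

*Two energy bounds.* We have $\mathbb E\Delta_j^2\le\mathbb Eu_{j+1}(Y)^2-\mathbb Eu_j(Y)^2$. Also,

$$
\mathbb E|w_j(Y)-Z_j|^2+\mathbb E|Z_j-w_{j+1}(Y')|^2=\mathbb E|w_j(Y)|^2-\mathbb E|w_{j+1}(Y)|^2+2\varepsilon_{j+1}^2\mathbb E\big[\iota\,|w_j(Y)|^2d^2\big].
$$

Summing over $j$ gives

$$
\sum_{j<l}\mathbb E\Delta_j^2\le1,\qquad\sum_{j<l}\mathbb E|w_j(Y)-w_{j+1}(Y')|^2\le2+16K^2a^2. \tag{5.6}
$$

*Cancellation by time reversal.* Let $\check\Delta_j=\iota u_{j+1}(Y)-u_j(Y')$. By (5.4), $\mathbb E[w_{j+1}(Y')\eta\Delta_j]=\mathbb E[w_{j+1}(Y)\eta\check\Delta_j]$. Hence

$$
\alpha_j+\alpha_{j+1}=\mathbb E\big[(w_j(Y)-w_{j+1}(Y'))\,\eta\,\Delta_j\big]+\mathbb E\big[w_{j+1}(Y)\,\eta\,(\check\Delta_j+\Delta_{j+1})\big].
$$

By (5.6) and the Cauchy–Schwarz inequality, the absolute values of the first terms sum to at most $(2+16K^2a^2)^{1/2}$. For the second terms, write

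$$
\check\Delta_j+\Delta_{j+1}=(u_{j+2}-u_j)(Y')-(1-\iota)u_{j+1}(Y)-(1-\iota)u_{j+2}(Y').
$$

Let $p_j=\mathbb E(u_{j+1}-u_j)(Y)\ge0$, so that $\sum_jp_j\le1$. By (5.4) and $\mathbb E\Delta_j=0$,

$$
\mathbb E[(1-\iota)u_{j+1}(Y)]=\mathbb E[(1-\iota)u_{j+1}(Y')]=p_j.
$$

It follows that $\mathbb E|\check\Delta_j+\Delta_{j+1}|\le2(p_j+p_{j+1})$. The second terms therefore contribute at most $4K$, and (5.5) follows. ∎

### 5.3. Proof of Theorem 1.1

In Steps 1 to 3 we work under $\mathbb P$.

**Step 1: geometric times.** Let $d=\eta-\mathbb E[\eta\mid Y_0]$, with $\eta$ bounded and symmetric, and write $W_k=W_k^d$. By scaling, assume $|\eta|\le1$. Fix a real step function $\phi$ on $[0,1]$ and put $v=\|d\|^2\int\phi^2$.

Following McLeish [25], for even $k$ let $\Pi^{(k)}$ be the product in Lemma 1.2 with $\varepsilon_j=k^{-1/2}\phi(2\lceil j/2\rceil/k)$, and let $\Pi^{(0)}=1$. These products are uniformly bounded. We have $\sum_j\varepsilon_jd(\mathcal B_j)=\int\phi\,dW_k+O(k^{-1/2})$, and the ergodic theorem gives $\sum_j\varepsilon_j^2d(\mathcal B_j)^2\to v$ almost surely. Expanding the logarithm,

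$$
\Pi^{(k)}-\exp\Big(\frac v2+\mathrm i\int\phi\,dW_k\Big)\longrightarrow0\quad\text{almost surely.} \tag{5.7}
$$

Let $k_j=2j^3$ for $j\ge0$, and let $\kappa$ be the largest $k_j$ not exceeding $T(N)$. Apply Lemma 1.2 with $k=k_j$, once with $l=k_j$ and once with $l=k_{j+1}$, and subtract. For every $\chi\in\mathcal L$ and $j_0\ge1$, summing over $j$ gives

$$
\big|\mathbb E[(\Pi^{(\kappa)}-1)\chi(\log(1+\kappa))]\big|\le C\,\mathbb P(T(N)<k_{j_0})+C\sum_{j\ge j_0}j^{-3/2}. \tag{5.8}
$$

As $z\uparrow1$, we have $T(N)\to\infty$ and $\kappa/T(N)\to1$ in probability. In particular, the left side of (5.8) tends to zero uniformly in $\chi$. The identity

$$
W_{k'}(t)=\sqrt{k/k'}\;W_k(tk'/k),\qquad1\le k'\le k, \tag{5.9}
$$

and Lemma 1.1(b) show that $\|W_\kappa-W_{T(N)}\|_\infty\to0$ in probability. Define

$$
\beta_\chi(n)=\mathbb E\Big[\Big(e^{\mathrm i\int\phi\,dW_{T(n)}}-e^{-v/2}\Big)\chi\big(\log(1+T(n))\big)\Big].
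$$

Together with (5.7), we have proved that

$$
\sup_{\chi\in\mathcal L}\Big|(1-z)\sum_{n\ge0}z^n\beta_\chi(n)\Big|\longrightarrow0\qquad(z\uparrow1). \tag{5.10}
$$

**Step 2: deterministic times.** Take any sequence $\chi_n\in\mathcal L$. The functions $t\mapsto\beta_{\chi_n}(\lfloor nt\rfloor)$ are bounded by 2. By (5.10) with $z=e^{-p/n}$, their Laplace transforms tend to zero at each $p>0$. Exponentials span a dense subspace of $L^1(0,\infty)$, so

$$
\frac1\delta\int_1^{1+\delta}\beta_{\chi_n}(\lfloor nt\rfloor)\,dt\longrightarrow0\qquad\text{for every }\delta>0.
$$

On the other hand, (1.4), (5.9) and tightness give

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{\chi\in\mathcal L}\ \max_{n\le n'\le(1+\delta)n}|\beta_\chi(n')-\beta_\chi(n)|=0.
$$

Hence $\beta_{\chi_n}(n)\to0$.

Abbreviate $\chi_n(\log(1+T(n)))$ to $\bar\chi_n$. The signed measures

$$
\mathbb E\big[\bar\chi_n\mathbb 1\{W_{T(n)}\in\cdot\}\big]-\mathbb E[\bar\chi_n]\,\mathbb P(\|d\|B\in\cdot)
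$$

are bounded and tight. Their finite-dimensional Fourier transforms tend to zero, since $\phi$ was arbitrary. They therefore converge weakly to zero. This proves (1.5) under $\mathbb P$ with $d$ and $\|d\|$ in place of $f$ and $\sigma$.

**Step 3: approximation.** We use the martingale approximation of [22] and the forward–backward decomposition of Lyons and Zheng [24].

Let $r\in L^2(\pi)$ satisfy $\sigma^2(r)<\infty$, so that $\int(1-s)^{-1}\mu_r(ds)<\infty$. By spectral calculus, define $h_q=(I-P)^{-1}\mathbb 1_{[-1,1-1/q]}(P)r$. The functions $h_q(y)-h_q(x)$ form a Cauchy sequence in $L^2(\pi(dx)P(x,dy))$. Their limit $\nabla_r$ is antisymmetric, has conditional mean $-r(x)$ given $x$, and has squared norm $2\int(1-s)^{-1}\mu_r(ds)$.

Thus $D_r(x,y)=\nabla_r(x,y)+r(x)$ has conditional mean zero and squared norm $\sigma^2(r)$, and

$$
D_r(x,y)+D_r(y,x)=r(x)+r(y). \tag{5.11}
$$

For a block $(x_0,\dots,x_\ell)$, put $\zeta_r=\sum_{t=1}^\ell D_r(x_{t-1},x_t)$. By optional stopping and (1.2), $\zeta_r\in\mathcal M$ and $\|\zeta_r\|=\sigma(r)$.

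Now let $h=(I-P)^{-1}\mathbb 1_{[-1,1-1/q]}(P)f$, $g=(I-P)h$ and $r=f-g$. As $q\to\infty$, $\sigma(g)\to\sigma$ and $\sigma(r)\to0$. Since $D_g(x,y)=h(y)-Ph(x)$, equation (5.11) gives

$$
f(\mathcal B_j)=\zeta_g(\mathcal B_j)+\tfrac12(\zeta_r+\check\zeta_r)(\mathcal B_j)+\psi(Y_j)-\psi(Y_{j-1}),\qquad\psi=\tfrac12r-Ph\in L^2(\pi). \tag{5.12}
$$

The block function

$$
\eta=\zeta_g+(h+Ph)(x_0)=h(x_0)+h(x_\ell)+\sum_{0<t<\ell}g(x_t)
$$

is symmetric and square-integrable, and $\zeta_g=\eta-\mathbb E[\eta\mid Y_0]$. Truncating $\eta$ produces a function $d$ as in Step 1 with $\|\zeta_g-d\|$ as small as we wish.

The $\psi(Y_j)$ are identically distributed and square-integrable, so $\max_{j\le k}|\psi(Y_j)|=o(\sqrt k)$ almost surely. By Lemma 1.1(a) and (c), for every $x>0$,

$$
\limsup_n\mathbb P\big(\|W^f_{T(n)}-W^d_{T(n)}\|_\infty>x\big)\le Cx^{-2}\big(\|\zeta_g-d\|^2+\sigma^2(r)\big).
$$

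Both the right side and $|\|d\|-\sigma|$ can be made arbitrarily small. Step 2 now gives (1.5) under $\mathbb P$.

**Step 4: the incomplete block.** By (5.11),

$$
2\sum_{s=1}^tf(X_s)=\sum_{s=1}^tD_f(X_{s-1},X_s)+\sum_{s=1}^tD_f(X_s,X_{s-1})+f(X_t)-f(X_0).
$$

Take the maximum absolute value of each term over $t\le\tau_1$. For the first sum it is in $L^2(\mathbb P)$ by Doob's inequality. The second sum is a difference of two partial sums of the same kind along the reversed block, so (1.3) gives the same conclusion. For the last two terms, apply (1.2) to $f^2$.

By stationarity and the Borel–Cantelli lemma,

$$
\max_{j\le k}\ \max_{\tau_{j-1}<t\le\tau_j}\Big|\sum_{s=\tau_{j-1}+1}^tf(X_s)\Big|=o(\sqrt k)\quad\text{almost surely.} \tag{5.13}
$$

Consequently $S_n(f)/\sqrt{T(n)}-W^f_{T(n)}(1)\to0$, $\mathbb P_\pi$-almost everywhere.

**Step 5: the initial law.** We use Eagleson's argument, in the σ-finite form of [29]. For $\chi_n\in\mathcal L$, let $R_n$ be the bounded variable inside the expectation in (1.5). Shifting the path removes at most one complete block and adds at most one. So (5.13) gives $R_n\circ\Theta-R_n\to0$ almost everywhere.

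Every weak-* limit point of $(R_n)$ in $L^\infty(\mathbb P_\pi)$ is therefore invariant, and hence constant by ergodicity. The constant is zero because $\mathbb ER_n\to0$. Thus $\mathbb E_\lambda R_n\to0$ for all $\lambda\ll\pi$, which is (1.5). Taking $\chi=1$ and using Step 4 gives the two limits.

Finally, suppose that the chain is Harris recurrent and $\lambda$ is arbitrary. The chain enters every set of full $\pi$-measure, so the shift-invariant event (5.13) has $\mathbb P_\lambda$-probability one. The states from which a given null set can be reached form a null set, so each null set is visited only finitely often. It follows that the mass of the singular part of $\lambda P^t$ tends to zero. For fixed $t$ we have $\mathbb E_\lambda R_n=\mathbb E_{\lambda P^t}R_n+o(1)$. Let $n\to\infty$ and then $t\to\infty$. ∎

### 5.4. Proof of Corollary 1.1

Part (a) follows from Hopf's ratio ergodic theorem, which gives $S_n(g)/T(n)\to\pi(g)$ almost surely. For (b), apply (1.5) to the translates $\chi(\cdot-\log u(n))$. With Step 4 above, this gives $(T(n)/u(n),S_n(f)/\sqrt{T(n)})\xrightarrow d(\Lambda,\sigma Z)$ with independent coordinates. ∎

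### 5.5. Proof of Theorem 1.2

The example is a hierarchical version of the one-dimensional trap model [17], seen from the particle.

Let $\Omega$ be the group of 2-adic integers with the ordinary integers removed, and let $\mathsf m$ be Haar probability. Put $L_j=4^{j^2}$, and let $L(\omega)=L_j$ when $\omega$ is divisible by $2^j$ but not by $2^{j+1}$. On $E=\Omega\times\{-1,0,1\}$, use the following transitions.

- From $(\omega,0)$, move to each of $(\omega,\pm1)$ with probability $1/(2L(\omega))$, and otherwise stay.
- From $(\omega,\pm1)$, move to $(\omega\pm1,0)$.

The measure $\pi=(L\mathsf m)\otimes\delta_0+\frac12\mathsf m\otimes(\delta_1+\delta_{-1})$ is infinite and invariant. Translation by one is ergodic on $\Omega$ and the simple random walk is recurrent, so (1.1) holds. With $f(\omega,s)=s$ and $A=\{s\ne0\}$, property 2 is immediate.

For property 1, consider the cycle $(c_0,c_1,c_2,c_3)=((\omega,0),(\omega,1),(\omega+1,0),(\omega+1,-1))$. We have

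$$
\langle u,(I-P)v\rangle=\frac12\int\sum_{i\in\mathbb Z/4\mathbb Z}u(c_i)\big(v(c_i)-v(c_{i+1})\big)\,\mathsf m(d\omega).
$$

When $u=v$, the sum equals $\frac12\sum_i(u(c_i)-u(c_{i+1}))^2$. In general, it is unchanged if $u(c_i)$ is replaced by $u(c_i)-u(c_0)$. The Cauchy–Schwarz inequality then gives the sector condition.

For property 3, note that under $\mathbb P$ the successive waiting sites are $\omega+Z_k$, $k\ge1$. Here $\omega$ has law $\mathsf m$ and $Z$ is an independent simple random walk started at zero. Moreover, $S_n(f)=Z_{T(n)+1}$.

Let $R=2^j$ and $n_j=8^jL_{j-1}$, and let $\nu$ be the first $k\ge1$ such that $R$ divides $\omega+Z_k$. Then $\mathbb E\nu\le R^2$, and all earlier waiting times have mean at most $L_{j-1}$. So the mean time taken to reach $\omega+Z_\nu$ is at most $R^2(1+L_{j-1})=o(n_j)$. The waiting time there is geometric with mean at least $L_j$, and $n_j/L_j\to0$. With probability tending to one, therefore,

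$$
T(n_j)+1=\nu,\qquad S_{n_j}(f)=Z_\nu .
$$

The residue $a$ of $\omega$ modulo $R$ is uniform. For $1\le a<R$ we have $Z_\nu\in\{-a,R-a\}$. The reflection principle and $\mathbb E[\nu\mid a]=a(R-a)$ give $\mathbb P(\nu\ge t\mid a)\le\min(Ca/\sqrt t,\ aR/t)$. Using the symmetry $a\leftrightarrow R-a$, we obtain, for fixed $0<\delta<1/2$ and large $j$,

$$
\mathbb P(|Z_\nu|\le\delta\sqrt\nu)\le\frac1R+\frac2R\sum_{a=1}^{R-1}\min\Big(C\delta,\frac{\delta^2R}a\Big)\le\frac1R+C\delta^2\log\frac1\delta .
$$

By Lemma 1.1(a), the sequence $S_{n_j}(f)/\sqrt{T(n_j)}$ is tight. Each of its limit laws is symmetric and gives mass $o(\delta)$ to $(-\delta,\delta)$. No normal law, degenerate or not, has both properties. ∎

### 5.6. Proof of Theorem 2.1

For $k\ge1$, let $b$ and $m$ be as in the algorithm with $T(n)=k$. For a block function $\zeta$, let $\xi_i$ be its sum over the $i$-th batch, and define the seminorms

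$$
Q_k(\zeta)=\Big(\frac1k\sum_{i\le m}\xi_i^2\Big)^{1/2},\qquad Q_k'(\zeta)=\frac1{\sqrt k}\max_{i\le m}|\xi_i|.
$$

We need almost sure limits, because they can be evaluated at the random index $T(n)$.

**Lemma 5.1.** *Let $\mathbf X$ be recurrent and reversible. If $\zeta\in\mathcal M$ or $\check\zeta\in\mathcal M$, then $Q_k(\zeta)\to\|\zeta\|$ and $Q'_k(\zeta)\to0$, $\mathbb P$-almost surely.*

*Proof.* Suppose first that $\zeta\in\mathcal M$. Put $\rho=2^{1/\gamma-1}>1$ and $K_j=2^j\rho^j$. The batch size is $2^j$ when $K_j\le k<K_{j+1}$, and there are then at most $m_j=\lceil2^{1/\gamma}\rho^j\rceil$ batches.

Write $\zeta_l=\zeta(\mathcal B_l)$ and $v_l=\mathbb E[\zeta_l^2\mid\mathcal F_{l-1}]$, and set

$$
U_j=2^{-j}\sum_{l\le2^j}(\zeta_l^2+v_l),\qquad q_j=\mathbb E\big[(U_j/\rho^j)^2\wedge1\big].
$$

The function $\phi_a(u)=u^2/(a+u)$ is convex on $[0,\infty)$. It satisfies $\phi_a(u)\le u$ and

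$$
\phi_a(u)-\phi_{\rho a}(u)\ge ca\big((u/a)^2\wedge1\big),\qquad c=\frac{\rho-1}{4\rho}.
$$

Convexity and stationarity give $\mathbb E\phi_a(U_{j+1})\le\mathbb E\phi_a(U_j)$. Hence $c\rho^jq_j\le\mathbb E\phi_{\rho^j}(U_j)-\mathbb E\phi_{\rho^{j+1}}(U_{j+1})$. The right side telescopes, so

$$
\sum_jm_jq_j<\infty. \tag{5.14}
$$

We use the following inequality of Burkholder [8, Theorem 21.1]. Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2x)\le16\Phi(x)$. Then a martingale $M$ with differences $\zeta_l$ and conditional variances $v_l$ satisfies

$$
\mathbb E\Phi(\max_l|M_l|)\le C\,\mathbb E\Phi\Big(\big(\textstyle\sum_lv_l\big)^{1/2}\Big)+C\,\mathbb E\Phi(\max_l|\zeta_l|),
$$

with an absolute constant $C$. Take $\Phi(x)=(x^2/K_j)^2\wedge1$ and $M^*=\max_{l\le2^j}|\zeta_1+\dots+\zeta_l|$. We obtain $\mathbb E\Phi(M^*)\le Cq_j$. Thus, for batches of size $2^j$ and $0<\varepsilon<1$,

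$$
\mathbb P\Big(\max_{i\le m_j}\xi_i^2>\varepsilon K_j\Big)\le Cm_jq_j/\varepsilon^2. \tag{5.15}
$$

Let $R_l$ be the sum of the terms preceding $\zeta_l$ in its batch. Let $V_l$ be the sum of the conditional variances in that batch up to and including $v_l$. Then

$$
\sum_{i\le m}\xi_i^2-\sum_{l\le m2^j}\zeta_l^2=2\sum_{l\le m2^j}R_l\zeta_l .
$$

The sequence $H_l=R_l\mathbb 1\{R_l^2\le K_j,\ V_l\le K_j\}$ is predictable. It agrees with $R_l$ for all $l\le m_j2^j$, outside an event of probability at most $Cm_jq_j$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_{l\le2^j}H_l^2v_l\le\mathbb E\big[(M^{*2}\wedge K_j)(2^jU_j\wedge K_j)\big]\le CK_j^2q_j.
$$

Doob's inequality for $\sum_lH_l\zeta_l$ now gives

$$
\mathbb P\Big(\max_{m\le m_j}\Big|\sum_{i\le m}\xi_i^2-\sum_{l\le m2^j}\zeta_l^2\Big|>\varepsilon K_j\Big)\le Cm_jq_j/\varepsilon^2. \tag{5.16}
$$

If instead $\check\zeta\in\mathcal M$, apply (1.3) to the first $m_j2^j$ blocks. This reverses the order of the batches, so (5.15) and (5.16) remain valid with a larger constant and with $q_j$ computed from $\check\zeta$.

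In both cases the claims follow from (5.14), the Borel–Cantelli lemma and the ergodic theorem for $\zeta_l^2$. ∎

We return to the theorem and use the decomposition (5.12). For every $K$,

$$
\frac1k\sum_{i=0}^m\psi(Y_{ib})^2\le\frac{(m+1)K}k+\frac1k\sum_{l=0}^k\psi(Y_l)^2\,\mathbb 1\{\psi(Y_l)^2>K\}.
$$

Since $m/k\to0$, the ergodic theorem shows that the left side tends to zero almost surely. The terms in $\psi$ are therefore negligible for both seminorms. Lemma 5.1 gives $Q_k'(f)\to0$ and $\limsup_k|Q_k(f)-\sigma(g)|\le\sigma(r)$ almost surely. Letting $q\to\infty$ in the definition of $g$ and $r$, we get $Q_k(f)\to\sigma(f)$ almost surely.

Each block sum includes exactly one visit to $A$, so $f(\mathcal B_j)=F(\mathcal B_j)-\theta$. With $k=T(n)$,

$$
\hat\sigma_n^2=\frac k{mb}Q_k(f)^2-b(\bar G_n-\theta)^2,\qquad\frac k{mb}\to1.
$$

The subtracted term is at most $Ck^{\gamma-2}\max_{l\le k}(\sum_{j\le l}f(\mathcal B_j))^2$. For deterministic $k$, this maximum has expectation at most $Ck$, by (5.12), (1.3) and Doob's inequality. As $\gamma<1$, the Borel–Cantelli lemma along powers of two shows that the term tends to zero almost surely.

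Hence $\hat\sigma_n^2\to\sigma^2(f)$ almost surely, under $\mathbb P$ and therefore under $\mathbb P_\lambda$. Theorem 1.1 then gives $L_n=W^f_{T(n)}(1)/\hat\sigma_n\xrightarrow d\mathbf N(0,1)$.

Given the data, $L_n^*$ is a standardized sum of $m$ independent, identically distributed variables. By the Berry–Esseen inequality, its Kolmogorov distance from $\mathbf N(0,1)$ is at most

$$
C\,\frac{\max_{i\le m}|\Xi_i-b\bar G_n|}{\sqrt{mb}\,\hat\sigma_n}\le C\,\frac{Q'_{T(n)}(f)}{\hat\sigma_n}.
$$

This tends to zero almost surely. By Pólya's theorem, the distribution function of $L_n$ also converges uniformly to the standard normal one, which completes the proof. ∎
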